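\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cY}{\mathcal Y}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\title{\bfseries\Large Topological entropy and Kac--Rice complexity\\
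of large layered Gaussian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine the topological entropy, to leading order in the dimension $N$, of the layered Gaussian random maps of Ipsen and Forrester. The depth $D\geq1$ is fixed, the layers have width $N+O(1)$, and their covariances are $1/N$ times fixed smooth isotropic kernels that are positive definite in every dimension. The map is drawn once, and time tends to infinity before $N$ does. We prove that the entropy per dimension converges in probability to $D(\log\sigma+\frac12(\sigma^{-2}-1))$ for every gain $\sigma>1$, and to zero for $\sigma\leq1$. This limit is the exponential growth rate of the mean number of fixed points. For $\sigma>1$ we also show that ergodic measures of nearly maximal entropy have close to $(1-\sigma^{-2})N$ positive Lyapunov exponents.
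\end{abstract}

\section{Introduction}

May's analysis of the stability of large complex systems~\cite{May} concerned a linear model. Its non-linear successors have largely been studied by counting. One draws a random vector field or map in high dimension and uses the Kac--Rice formula to find how many equilibria it has~\cite{WT,FK,BFK,Kivimae,LDR}. Ipsen and Forrester~\cite{IF} did this for the system
\begin{equation}\label{system}
x(t+1)=f(x(t)),\qquad f:\R^N\to\R^N,
\end{equation}
where $f$ is a composition of $D$ independent, homogeneous and isotropic Gaussian layers. They found that the mean number of fixed points is $e^{N(C(\sigma)+o(1))}$, where $\sigma$ is the gain of the system and the \emph{complexity} is
\begin{equation}\label{complexity}
C(\sigma)=
\begin{cases}
D\big(\log\sigma+\frac12(\sigma^{-2}-1)\big),&\sigma>1,\\
0,&\sigma\leq1.
\end{cases}
\end{equation}

Much of the interest in such counts comes from the hope that they measure how complicated the motion is. Wainrib and Touboul~\cite{WT} proposed a link of this kind after comparing the complexity of a random neural network with its largest Lyapunov exponent near the transition. Ipsen and Forrester pointed to discrete time as a promising setting in which to pass from fixed points to dynamical questions. The link is not automatic. A map with zero entropy can have any number of fixed points, and Fournier, Pacco, Ros and Urbani~\cite{FPRU} found in a related model that the typical states of the chaotic attractor cannot be inferred from the equilibria.

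In this paper we prove an exact link for the system~\eqref{system}, with smooth kernels and in the scaling specified in Section~\ref{model}. With high probability, the topological entropy of $f$ is $N(C(\sigma)+o(1))$. The exponent that counts fixed points therefore also counts the distinguishable orbits created per time step. This holds at every fixed depth, including a single layer, and at every gain.

The closest earlier work is on extensive chaos in random neural networks. This was predicted by Sompolinsky, Crisanti and Sommers~\cite{SCS} and measured numerically in~\cite{EWA}. Clark~\cite{Clark} and Wang and Dai~\cite{WD} recently calculated the Lyapunov spectrum of those networks by mean-field methods. Clark's calculation explicitly assumes an exchange of limits, and uses the sum of the positive exponents as an estimate of the entropy. For products of matrices that are redrawn independently at each step, the spectrum is rigorously given by Newman's triangle law~\cite{Newman,IN}. Our difficulty is that $f$ is never redrawn. Entropy is an infinite-time quantity at fixed $N$, so orbits keep returning to regions that they have already explored, and the Jacobians along them cannot be treated as independent.

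Section~\ref{model} defines the model and states the results. In Section~\ref{asymptotics} we use Random Matrix Theory to control products of Jacobians along all orbits at once, which bounds the entropy from above. Section~\ref{outlook} contains a summary and some open problems. The lower bound is the main part of the proof and occupies Appendix~\ref{appendix}.

\section{The model and main results}\label{model}

Fix a depth $D\geq1$ and integers $\nu_d\geq0$ with $\nu_0=\nu_D=0$, and put $N_d=N+\nu_d$. Let
\[
f=f^{(1)}\circ\cdots\circ f^{(D)},\qquad f^{(d)}:\R^{N_d}\to\R^{N_{d-1}},
\]
where the layers are independent centred Gaussian maps with
\begin{equation}\label{kernel}
\E\big[f_i^{(d)}(x)f_j^{(d)}(y)\big]=\frac{\delta_{ij}}N\,\kappa_d\Big(\frac{\abs{x-y}^2}2\Big),
\qquad
\kappa_d(t)=\int_{[0,\infty)}e^{-st}\mu_d(ds).
\end{equation}
Each $\mu_d$ is a finite positive measure that is independent of $N$, has finite moments of all orders, and is not concentrated at zero. By Schoenberg's theorem~\cite{Schoenberg}, this integral form is exactly what is needed for a continuous $\kappa_d$ to define a covariance in every dimension. The moment condition makes $f$ almost surely smooth; it is stronger than the regularity assumed in~\cite{IF}. The \emph{gain} is
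\[
\sigma=(\sigma_1\cdots\sigma_D)^{1/D},\qquad \sigma_d^2=-\kappa_d'(0).
\]
The entries of $\nabla f^{(d)}(x)$ have variance $\sigma_d^2/N$, so $\sigma$ plays the role of the rescaled parameter $\hat\sigma$ of~\cite{IF}.

Let $K$ be compact with $f(K)\subset K$. Let $\mathcal S_T(\delta)$ be the least number of orbits in $K$ needed to approximate every orbit in $K$ within distance $\delta$ at times $0,\dots,T$. The topological entropy of $f$ on $K$ is $\sup_{\delta>0}\limsup_{T\to\infty}T^{-1}\log\mathcal S_T(\delta)$. We write $\htop(f)$ for the supremum over $K$. We will see that, with high probability, a single ball absorbs all orbits and carries all the entropy.

\begin{theorem}\label{theorem}
Fix $D$, $\nu_d$ and $\kappa_d$ as above, and let $C(\sigma)$ be given by~\eqref{complexity}. For every $\eps>0$ there is $c>0$ such that, for all large $N$, with probability at least $1-e^{-cN}$,
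\[
\Big|\frac1N\htop(f)-C(\sigma)\Big|\leq\eps .
\]
\end{theorem}

\begin{corollary}\label{corollary}
Suppose in addition that $\sigma>1$. For every $\eps>0$ there are $\eps',c>0$ such that the following holds for all large $N$, with probability at least $1-e^{-cN}$. For every ergodic invariant probability measure with entropy at least $\htop(f)-\eps'N$, the number of positive Lyapunov exponents and the number of non-negative ones both lie within $\eps N$ of $(1-\sigma^{-2})N$.
\end{corollary}

Such measures exist by the variational principle, which says that topological entropy is the supremum of the entropies of the ergodic measures~\cite{Walters}.

Theorem~\ref{theorem} is a statement about a typical sample, and it is universal: the kernels enter only through $\sigma$. For fixed points, universality reflects the fact that $x=f(x)$ is a local condition. Longer orbits feel the kernel at non-zero distances, as was observed in~\cite{IF}, but this dependence disappears from the entropy at order $N$.

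The simplest example is a single layer with $\kappa_1(t)=e^{-\sigma^2t}$. At $\sigma=2$ the entropy per dimension tends to $\log2-\frac38\approx0.318$, and the fraction of unstable directions in Corollary~\ref{corollary} is $\frac34$. As $\sigma\downarrow1$ the limiting entropy vanishes like $(\sigma-1)^2$.

\section{Asymptotic behaviour of Jacobian products}\label{asymptotics}

Rescaling the intermediate spaces $\R^{N_1},\dots,\R^{N_{D-1}}$ leaves $f$ unchanged and preserves the form~\eqref{kernel}. We may therefore assume that $\sigma_d=\sigma$ for all $d$. Let $X$ be the disjoint union of $\R^{N_0},\dots,\R^{N_{D-1}}$, which we call its \emph{components}. Points in different components are regarded as infinitely far apart. Define $F:X\to X$ to be $f^{(d)}$ on the component $\R^{N_d}$, with the index $D$ identified with $0$. Then $f$ is the restriction of $F^D$ to $\R^{N_0}$.

We write $\norm\cdot$ for the operator norm of a linear or multilinear map, and $s_1\geq s_2\geq\cdots$ for singular values. Standard Gaussian inequalities are used freely; see~\cite{AT,Bogachev}.

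\begin{lemma}\label{bounds}
There are constants $R\geq10$ and $L_j\geq1$, with $L:=L_1=L_2\geq3\sigma$, such that for each fixed $r$ and large $N$, with probability at least $1-e^{-cN}$,
\[
\abs{F(x)}\leq\tfrac1{10}\max(R,\abs x)\quad(x\in X),\qquad
\norm{\nabla^jF(x)}\leq L_j\quad(\abs x\leq R,\ 1\leq j\leq r+1).
\]
\end{lemma}

\begin{proof}
For $j\geq0$ and $t\geq2$, consider the Gaussian process $\ip{e,\nabla^jF(x)[v_1,\dots,v_j]}$, indexed by $\abs x\leq t$ and unit vectors $e,v_i$. Its variance is $O(1/N)$, its canonical metric is at most $O(N^{-1/2})$ times the Euclidean one, and its index set has dimension $O(N)$. By Dudley's bound and the Borell--TIS inequality, its supremum is at most a constant times $\sqrt{\log t}$ with probability at least $1-t^{-cN}$. Use this with $j=0$ and all dyadic $t$ to choose $R$, and then with $t=R$ to choose the $L_j$.
\end{proof}

Put $\B=\{x\in X:\abs x\leq R\}$. On the event in the lemma, $F(\B)\subset\B$ and every orbit enters $\B$. All invariant probability measures of $f$ are then supported in $\B$, so $\htop(f)$ is the entropy of $f$ on the ball of radius $R$.

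Let $\pi_j$ be the limiting singular value distribution for a product of $j$ independent Ginibre matrices with entry variance $\sigma^2/N$. It is the law of $\sigma^j\sqrt Y$, where $Y$ has the Fuss--Catalan distribution~\cite{PZ}. In particular, $\pi_j$ has second moment $\sigma^{2j}$ and is supported in $[0,\sqrt{e(j+1)}\,\sigma^j]$. As $j\to\infty$, the law of $Y^{1/j}$ tends to the uniform law on $[0,1]$~\cite{Tucci,HM}. Thus the decreasing quantile function $q_j$ of $\pi_j$ satisfies
\begin{equation}\label{triangle}
\frac1j\log q_j(v)\longrightarrow\lambda(v):=\log\sigma+\tfrac12\log(1-v),\qquad0<v<1.
\end{equation}
This is the triangle law. The function $\lambda$ is positive precisely for $v<1-\sigma^{-2}$, and integration gives
\begin{equation}\label{Lambda}
C(\sigma)=D\max_{0\leq u\leq1}\Lambda(u),\qquad\Lambda(u):=\int_0^u\lambda(v)\,dv .
\end{equation}

We now show that $\pi_j$ describes the Jacobians of $F$ along \emph{every} sequence of points. Fix an integer $n$. A \emph{path} is a sequence $z=(z_1,\dots,z_j)$ in $\B$, with $1\leq j\leq n^2$, such that $z_{i+1}$ is in the same component as $F(z_i)$. It need not be an orbit. Put $J_i=\nabla F(z_i)$ and
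\[
\Delta(z)=\mathcal W_1\Big(\frac1N\sum_{i=1}^N\delta_{s_i(J_j\cdots J_1)},\,\pi_j\Big)
+\sum_{\substack{1\leq i\leq j\\ D\mid i}}\frac1N\abs[\big]{\tr\big[(J_j\cdots J_{i+1})^TJ_j\cdots J_1\big]},
\]
where $\mathcal W_1$ is the Wasserstein distance. In this definition, each $J_i$ is first replaced by the nearest matrix, in Hilbert--Schmidt norm, of operator norm at most $10L$. Then $\Delta$ is an $O(N^{-1/2})$-Lipschitz function of the $J_i$ in Hilbert--Schmidt norm. Given a sequence $\eps_N\to0$, we call a map \emph{$\theta$-regular} if
\begin{equation}\label{regular}
\abs F\leq\frac{\theta R}{10}\ \text{ and }\ \norm{\nabla F},\norm{\nabla^2F}\leq\theta L\ \text{ on }\B,
\qquad\Delta(z)\leq\theta\eps_N\ \text{ for every path }z.
\end{equation}
We only use $\theta\leq5$, for which the replacement of the $J_i$ has no effect.

\begin{proposition}\label{uniform}
For each $n$ there is a sequence $\eps_N\to0$, with $\eps_N\geq N^{-1/4}$, such that $F$ is $1$-regular with probability at least $1-e^{-cN}$ for large $N$.
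\end{proposition}

\begin{proof}
We first show that $\sup_z\E\Delta(z)\to0$. For $x,y$ in the same component, differentiation of~\eqref{kernel} gives
\[
\E[\partial_bF_a(x)\,\partial_{b'}F_{a'}(y)]
=-\frac{\delta_{aa'}}N\big(\kappa_d'\,\delta_{bb'}+\kappa_d''\,(x-y)_b(x-y)_{b'}\big),
\]
with derivatives evaluated at $\abs{x-y}^2/2$. The second term vanishes on the orthogonal complement of the span of the path. Changing the $J_i$ on this span changes $\E\Delta$ by $O(N^{-1/2})$. We may thus suppose that
\[
\E[(J_i)_{ab}(J_{i'})_{a'b'}]=\sigma^2c_{ii'}\delta_{aa'}\delta_{bb'}/N
\]
for a correlation matrix $(c_{ii'})$.

By Wick's formula, the normalised trace of a fixed word in the $J_i,J_i^T$ has vanishing variance. Up to $o(1)$, its mean is a sum over the non-crossing pairings in which transposed letters are matched with untransposed ones. Both statements are uniform in $(c_{ii'})$. The traces displayed in $\Delta$ contain unequal numbers of the two kinds of letter, so they tend to zero.

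For the words $(A^TA)^q$ with $A=J_j\cdots J_1$, regard $J_i$ as a step from height $i-1$ to height $i$, and $J_i^T$ as the reverse step. The letters between two matched letters are matched among themselves, so their net change of height is zero. Hence $J_i$ can only be matched with $J_i^T$, and only the entries $c_{ii}=1$ occur. The limiting moments are therefore those of independent matrices. (For equal matrices this is the result of~\cite{AGT} on powers.) Since $\norm{J_i}\leq3\sigma$ with probability $1-o(1)$, we obtain $\sup_z\E\Delta(z)\to0$.

The covariance of $(J_1,\dots,J_j)$ has norm $O(1/N)$. Gaussian concentration gives
\begin{equation}\label{concentration}
\PP\big(\abs{\Delta(z)-\E\Delta(z)}>t\big)\leq2e^{-cN^2t^2}.
\end{equation}
Take $\eps_N=N^{-1/4}+2\sup_z\E\Delta(z)$ and $t=\eps_N/4$. A $1/N$-net of paths has $e^{O(N\log N)}$ elements, so a union bound applies. The bound on $\nabla^2F$ from Lemma~\ref{bounds} makes $\Delta$ an $O(1)$-Lipschitz function of $z$, which extends the estimate to all paths.
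\end{proof}

If $A$ is the Jacobian product along a path of length $j$ for a $5$-regular map, then $v\mapsto s_{\lceil vN\rceil}(A)$ is within $5\eps_N$ of $q_j$ in $L^1$. By monotonicity, for fixed $0<v'<v<v''<1$,
\begin{equation}\label{quantile}
q_j(v'')-o(1)\leq s_{\lceil vN\rceil}(A)\leq q_j(v')+o(1).
\end{equation}

\begin{proposition}\label{upper}
Let $\eps>0$. For large $N$, with probability at least $1-e^{-cN}$, the Lyapunov exponents $\chi_1\geq\dots\geq\chi_N$ of every ergodic measure of $f$ satisfy
\begin{equation}\label{partial}
\chi_1+\dots+\chi_l\leq DN\big(\Lambda(l/N)+\eps\big),\qquad0\leq l\leq N,
\end{equation}
and $\htop(f)\leq N(C(\sigma)+D\eps)$.
\end{proposition}

\begin{proof}
Let $n$ be a multiple of $D$, and put $\psi(s)=\max(n^{-1}\log s,-K)$. Norms of exterior powers are submultiplicative, so the left side of~\eqref{partial} is at most $D\sup_{x\in\B}\sum_{i\leq l}\psi(s_i(\nabla F^n(x)))$. Since $\psi$ is Lipschitz, for a $1$-regular map this is at most
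\[
DN\Big(\int_0^{l/N}\psi(q_n(v))\,dv+o(1)\Big).
\]
By~\eqref{triangle} and bounded convergence, $\psi\circ q_n\to\max(\lambda,-K)$ in $L^1$. Choosing $K$ and then $n$ large proves~\eqref{partial}.

Ruelle's inequality~\cite{Ruelle} states that, for a $C^1$ map, the entropy of a compactly supported ergodic measure is at most the sum of its positive exponents. The last claim follows from this, the variational principle and~\eqref{Lambda}.
\end{proof}

This proves the upper bound in Theorem~\ref{theorem}, and the whole theorem when $\sigma\leq1$. It also reduces the corollary to the theorem.

\begin{proof}[Proof of Corollary~\ref{corollary}]
Let $l$ be the number of positive exponents or the number of non-negative ones. Apply Theorem~\ref{theorem} and Proposition~\ref{upper} with $\eps'$ in place of $\eps$. Ruelle's inequality gives $D\Lambda(l/N)\geq C(\sigma)-(D+2)\eps'$. The continuous function $\Lambda$ has its unique maximum at $1-\sigma^{-2}$, so it suffices to take $\eps'$ small.
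\end{proof}

\section{Summary and outlook}\label{outlook}

For the smooth layered Gaussian systems of Section~\ref{model}, we have shown that the topological entropy per dimension of a typical sample converges to the Kac--Rice complexity. The threshold at which the mean number of fixed points becomes exponentially large is thus also the threshold for extensive entropy. Formula~\eqref{Lambda} explains the agreement. Both quantities are given by the largest rate of volume growth that the triangle law allows, and the appendix shows that this rate is sustained for all time by a single realisation of the map.

We mention three problems that are not settled here. First, topological entropy counts all orbits, and our theorem does not say that the orbit of a Lebesgue-typical point stays chaotic for ever. Second, one would like to know whether $NC(\sigma)$ also governs the number of periodic orbits when the period tends to infinity before $N$. Corollary~\ref{corollary} leaves room for $o(N)$ vanishing exponents, which prevents a direct use of closing lemmas for hyperbolic measures. Third, it is natural to ask for the exact entropy of the partly gradient flows of~\cite{FK}. There the Jacobian is correlated with its transpose, and the pairing argument in Proposition~\ref{uniform} no longer applies.

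\appendix
\section{Proof of the lower bound}\label{appendix}

We follow a small disc of dimension close to $(1-\sigma^{-2})N$ under the map. After each block of $n$ steps we choose a small disc in its image at random. If every block expands volume at the rate given by the triangle law, these choices produce the required number of orbits.

This cannot hold for every initial disc, since a disc may lie in contracting directions. We prove instead that, simultaneously for all initial discs, a long run of expanding blocks is unlikely to be followed by a bad one. The reason is that expansion sends independent runs in nearly orthogonal directions. Each run then meets a part of the Gaussian field about which polynomially many other runs have revealed almost nothing. This supplies enough independence for a union bound over all discs.

\paragraph{Parameters:}
Let $\sigma>1$, $0<u<1-\sigma^{-2}$ and $\eps>0$. Put $k=\lfloor uN\rfloor$ and $\lambda_u=\lambda(u)>0$. For a large multiple $n$ of $D$, let $g=f^{n/D}$ and
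\begin{gather*}
a=e^{3\lambda_un/4},\qquad b=e^{5\lambda_un/4},\qquad V=e^{nN(\Lambda(u)-\eps)},\qquad
\rho=e^{-n^{5/4}},\qquad\delta=e^{-n^2},\\
\ell=\lceil2n/\lambda_u\rceil,\qquad m=2\ell,\qquad j_0=\lceil n^{3/2}\rceil,\qquad\eps_0=2^{-m-1}.
\end{gather*}
Lemma~\ref{graph} will provide a constant $C_*$ depending only on $L$, and Lemma~\ref{amplify} a constant $c_0>0$ depending only on $\sigma$ and $L$. Set
\[
r=\lceil5C_*/\lambda_u\rceil+3,\qquad p=7r+6 .
\]
None of $C_*,c_0,r,p$ depends on $n$. We take $n$ sufficiently large and then let $N\to\infty$. The constants in $e^{O(n)}$ may depend on $r$ but not on $n$ or $N$, so $e^{O(n)}\rho$ is small. The symbol $o(1)$ refers to $N\to\infty$ with $n$ fixed, and is uniform in all other data. Call $F$ \emph{typical} if it is $1$-regular and satisfies the bounds of Lemma~\ref{bounds} for this $r$.

\paragraph{Discs and their images:}
Write $P_E$ for the orthogonal projection onto $E$. A \emph{disc} with centre $x\in\R^N$ and $k$-dimensional plane $E$ is a set
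\[
W=\{x+v+\varphi(v):v\in E,\ \abs v\leq\rho\},
\]
where $\varphi$ takes values in $E^\perp$, $\varphi(0)=0$, $\nabla\varphi(0)=0$, and $\norm{\nabla^j\varphi}\leq K_j$ for $2\leq j\leq r+1$. The $K_j$ are chosen below. To compare discs, put $\Phi_W(v)=x+P_Ev+\varphi(P_Ev)$ for $v\in\R^N$ with $\abs v\leq\rho$. Let $\dist(W,\hat W)$ be the $C^1$ distance between $\Phi_W$ and $\Phi_{\hat W}$ on $\{\abs v\leq\delta\}$.

A map $G$ is \emph{admissible} for $W$ if $\norm{\nabla^jG}\leq e^{C_jn}$ on the ball $B(x,2\rho)$ for $1\leq j\leq r+1$. The $C_j$ are chosen so that these bounds hold for every composition of $n$ maps whose derivatives of order $i$ are bounded by $3L_i$. By the chain rule this is possible, with $C_1,C_2$ depending only on $L$. With $A=\nabla G(x)$, consider the conditions
\begin{equation}\label{expanding}
s_k(A|_E)\geq\theta a,\qquad\norm{P_{(AE)^\perp}A}\leq b/\theta,\qquad\prod_{i=1}^ks_i(A|_E)\geq\theta^kV .
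\end{equation}
We call $W$ \emph{weakly expanding}, \emph{expanding} or \emph{strongly expanding} for $G$ if they hold with $\theta=\frac12$, $1$ or $2$, respectively. The next lemma is a dimension-free version of the usual graph transform~\cite{HPS}. The normal directions are allowed to expand, since only $b\ll a^2$ is needed.

\begin{lemma}\label{graph}
One can choose $K_j=e^{O(n)}$ so that the following holds. Let $W$ be weakly expanding for an admissible $G$, and let $\abs\omega\leq1$.

\textup{(a)} We have $\abs{G(z)-G(z')}\geq\frac a3\abs{z-z'}$ on $W$. There is a unique $x'\in G(W)$ with
\[
P_{AE}(x'-G(x))=\delta P_{AE}\,\omega,
\]
and $\abs{x'-G(x)}\leq2\delta$. There is a unique disc $W'\subset G(W)$ with centre $x'$. It contains $G(W)\cap B(x',\rho)$.

\textup{(b)} Let $\hat W'$ be obtained in the same way from another such pair $(\hat W,\hat G)$ and the same $\omega$. If
\[
\vartheta:=\dist(W,\hat W)+\norm{G-\hat G}_{C^1(B(x,3\delta))}\leq\delta^2,
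\]
then $\dist(W',\hat W')\leq e^{C_*n}\vartheta$, where $C_*$ depends only on $L$.
\end{lemma}

\begin{proof}
(a) Put $\Psi(v)=G(x+v+\varphi(v))$ for $v\in E$, $\abs v\leq\rho$. Then $\norm{\nabla\Psi-A|_E}\leq e^{O(n)}\rho$. This gives the expansion estimate, and shows that all tangent planes of $G(W)$ are within $e^{O(n)}\rho$ of $AE$. For any such plane $E'$, the map $P_{E'}\Psi$ is an equally small perturbation of a linear isomorphism, and it expands distances by at least $a/3$. The inverse function theorem with $E'=AE$ gives $x'$. Now let $E'$ be the tangent plane at $x'$. Then $G(W)-x'$ is the graph of a function $\varphi'$ over a subset of $E'$ that contains the ball of radius $\rho$, and $\norm{\nabla\varphi'}\leq e^{O(n)}\rho$. Let $W'$ be the part of $G(W)$ over that ball.

For $j\geq2$, differentiate $j$ times the identity $\varphi'(P_{E'}(\Psi-x'))=P_{E'^\perp}(\Psi-x')$. This gives
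\[
\nabla^j\varphi'\,[P_{E'}\nabla\Psi,\dots,P_{E'}\nabla\Psi]
=(P_{E'^\perp}-\nabla\varphi'\,P_{E'})\,\nabla G\,\nabla^j\varphi+\cdots,
\]
where the omitted terms are polynomial in the derivatives of $G$ and in the derivatives of $\varphi,\varphi'$ of order less than $j$. The operator in front of $\nabla^j\varphi$ has norm at most $2b+e^{O(n)}\rho\leq3b$. By induction on $j$,
\[
\norm{\nabla^j\varphi'}\leq3b(3/a)^jK_j+Q_j\leq\tfrac12K_j+Q_j,
\]
where $Q_j$ is a polynomial in $e^{C_1n},\dots,e^{C_jn},K_2,\dots,K_{j-1}$. Take $K_j=2Q_j$. In particular $K_2\leq e^{Cn}$, with $C$ depending only on $L$.

(b) Write $\lesssim$ for inequality up to a factor $e^{Cn}$ with $C$ depending only on $L$. Since $\norm{P_E-P_{\hat E}}\leq\vartheta$, both image surfaces can be parametrised near their centres by $\{v\in E:\abs v\leq\delta\}$, using $\Psi=G\circ\Phi_W$ and $\hat\Psi=\hat G\circ\Phi_{\hat W}$. These maps are at $C^1$ distance $\lesssim\vartheta$. Their first two derivatives are $\lesssim1$, and their first derivatives expand lengths. So the points and tangent projections at parameters $v$ and $\hat v$ differ by $\lesssim\vartheta+\abs{v-\hat v}$.

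The parameter of $x'$ solves $P_{AE}(\Psi(v)-\Psi(0))=\delta P_{AE}\omega$. The parameter of $\hat x'$ solves the same equation with an error $\lesssim\vartheta$. The left side expands distances, so the two parameters differ by $\lesssim\vartheta$. The same then holds for $x',\hat x'$ and for $P_{E'},P_{\hat E'}$.

For $\abs{v'}\leq\delta$, repeat this argument with the equation $P_{E'}(\Psi(v)-x')=P_{E'}v'$, which defines $\Phi_{W'}(v')$. All the parameters involved have norm $O(\delta/a)$, so they lie in the domain above. Finally, $\nabla\Phi_{W'}(v')$ is the projection along $E'^\perp$ onto the tangent plane at $\Phi_{W'}(v')$, so it too changes by $\lesssim\vartheta$.
\end{proof}

\paragraph{A chain of discs:}
Fix a typical $F$, and a disc $W_0$ whose centre has norm at most $R/4$. Let $\omega_0,\omega_1,\dots$ be independent and uniform in the unit ball of $\R^N$. Given $W_i$ with centre $x_i$, \emph{block $i$} consists of the points $F^t(x_i)$, $0\leq t<n$. The block is \emph{good} if
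\begin{itemize}
\item $W_i$ is expanding for $g$, and
\item each of its points is at distance at least $c_0$ from all earlier points in blocks $\max(0,i-m),\dots,i$.
\end{itemize}
If block $i$ is good, define $W_{i+1}$ by Lemma~\ref{graph} with $G=g$ and $\omega=\omega_i$. Otherwise the chain stops. All centres have norm at most $R/4$.

By the \emph{random start} we mean that $W_0$ is a flat disc with a fixed plane, whose centre is an $\mathcal N(0,I/N)$ vector projected onto the ball of radius $2$. The central estimate is the following.

\begin{proposition}\label{extension}
With probability at least $1-e^{-cN}$, the map $F$ is typical and has the following two properties, in which probabilities refer to the chain with $F$ fixed.

\textup{(i)} For every disc $W_0$ with centre of norm at most $R/4$, the probability that blocks $0,\dots,m-1$ are good and block $m$ is not good is at most $\eps_0$.

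\textup{(ii)} For the random start, blocks $0,\dots,m-1$ are good with probability at least $\frac12$.
\end{proposition}

We first deduce the theorem, using two simple facts. If $z\in W_i$ and block $i$ is good, Lemma~\ref{graph} gives
\begin{equation}\label{backward}
\abs{z-x_i}\leq\frac3a\big(\abs{g(z)-x_{i+1}}+2\delta\big).
\end{equation}
Hence, if blocks $0,\dots,T-1$ are good, pulling $x_T$ back through the discs yields $z\in W_0$ with
\begin{equation}\label{shadow}
\abs{g^i(z)-x_i}\leq7\delta/a\leq\delta,\qquad0\leq i\leq T .
\end{equation}
Next, let $\Omega_j$ be the volume of the unit ball in $\R^j$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $\Omega_k\Omega_{N-k}\leq2^{N/2}\Omega_N$. For a measurable subset $S$ of a $k$-plane $E$ it follows that
\begin{equation}\label{density}
\PP(\delta P_E\omega_i\in S)\leq2^{N/2}\,\frac{\vol_k(S)}{\Omega_k\delta^k}.
\end{equation}

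\begin{proof}[Proof of Theorem~\ref{theorem}, given Proposition~\ref{extension}]
Fix $F$ as in the proposition, and use the random start. Let $p_T$ be the probability that blocks $0,\dots,T-1$ are good. Restarting the chain from $W_{T-m}$ and applying (i) gives
\[
p_{T+1}\geq p_T-\eps_0\,p_{T-m},\qquad T\geq m .
\]
We claim that $p_{T+1}\geq p_T/2$ for all $T$; the induction is the one used for the Lov\'asz local lemma~\cite{EL}. For $T<m$ the claim follows from (ii). For $T\geq m$ the earlier cases give $p_{T-m}\leq2^mp_T$, and $\eps_02^m=\frac12$. Therefore
\begin{equation}\label{survival}
p_T\geq2^{-T}\qquad\text{for all }T .
\end{equation}

We next show that, given $W_i$ with block $i$ good, and for any fixed $z\in\R^N$,
\begin{equation}\label{smallball}
\PP\big(W_{i+1}\text{ is expanding and }\abs{g(x_{i+1})-z}\leq4\delta\big)\leq32^N/V .
\end{equation}
Regard $x_{i+1}$ as a function of $w=\delta P_{AE}\omega_i$. Its derivative is a right inverse of $P_{AE}$, so it does not decrease lengths or $k$-volumes. Suppose that the event occurs at $w_0$, and let $B$ be the derivative of $w\mapsto g(x_{i+1}(w))$ there. Then $B$ expands lengths by at least $a\geq2$ and $k$-volumes by at least $V$. The derivative varies by at most $e^{O(n)}\rho\leq1$ on $\{\abs w\leq\delta\}$. Every $w$ in the event thus satisfies $\frac12\abs{B(w-w_0)}\leq8\delta$. This ellipsoid has volume at most $\Omega_k(16\delta)^k/V$, and~\eqref{smallball} follows from~\eqref{density}.

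Take $\mathcal S_T(\delta)$ orbits of $g$ that approximate all orbits in the ball of radius $R$. If blocks $0,\dots,T-1$ are good, then by~\eqref{shadow} one of these orbits, say that of $z_*$, satisfies $\abs{g(x_i)-g^{i+1}(z_*)}\leq4\delta$ for all $i<T$. Applying~\eqref{smallball} successively and using~\eqref{survival}, we get
\[
2^{-T}\leq\mathcal S_T(\delta)\,(32^N/V)^{T-1}.
\]
Hence $\htop(g)\geq\log V-5N$, and
\[
\htop(f)=\frac Dn\htop(g)\geq DN\big(\Lambda(u)-\eps-5/n\big).
\]
We may take $u$ arbitrarily close to $1-\sigma^{-2}$, $\eps$ arbitrarily small and $n$ arbitrarily large. By~\eqref{Lambda}, this matches Proposition~\ref{upper}.
\end{proof}

The rest of the appendix proves Proposition~\ref{extension}.

\paragraph{Reaching new directions:}
Throughout, $\cZ$ denotes a collection of at most $N^{r+3}$ points of $\B$. A point $y$ is \emph{$\gamma$-novel} for $\cZ$ if there is a vector $e$ such that
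\[
\abs e\leq1,\qquad\ip{e,y}\geq\gamma,\qquad\abs{\ip{e,z}}\leq N^{-1/3}\quad\text{for all $z\in\cZ$ in the component of $y$.}
\]
Such a point is at distance at least $\gamma-N^{-1/3}$ from $\cZ$. Every point within distance $t$ of it is $(\gamma-t)$-novel.

\begin{lemma}\label{novel}
Fix a typical $F$, an initial disc and $\cZ$. The probability that blocks $0,\dots,\ell$ are good and none of $x_1,\dots,x_{\ell+1}$ is $(\rho/10)$-novel for $\cZ$ is $o(1)$.
\end{lemma}

\begin{proof}
Put $\gamma=\rho/10$ and discard the points of $\cZ$ in other components. By separation of convex sets, a point that is not $\gamma$-novel lies within $\gamma$ of the convex hull of $\cZ'=\gamma N^{1/3}(\cZ\cup-\cZ\cup\{0\})$. We use Maurey's sampling argument~\cite{Pisier}. A point of this hull is the mean of a distribution on $\cZ'$. By a variance computation, it is within $\gamma$ of an average of $\lceil R^2N^{2/3}\rceil$ points of $\cZ'$. The points that are not $\gamma$-novel are therefore covered by $e^{o(N)}$ balls of radius $\rho/5$.

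Prescribe one such ball for each of $x_1,\dots,x_{\ell+1}$. Let $(W_i,x_i)$ and $(\tilde W_i,\tilde x_i)$ be two realisations that follow this prescription and have good blocks $0,\dots,\ell$. Choose $z\in W_0$ for the second one by~\eqref{shadow}. Then $\abs{g^i(z)-x_i}\leq\rho$ for $i\leq\ell+1$, so Lemma~\ref{graph}(a) shows inductively that $g^i(z)\in W_i$. Iterating~\eqref{backward} gives
\[
\abs{g(z)-x_1}\leq(3/a)^\ell\rho+7\delta/a\leq8\delta/a .
\]
Thus $\abs{\tilde x_1-x_1}\leq15\delta/a$. By~\eqref{density} applied to $\omega_0$, each prescription has probability at most $2^{N/2}(15/a)^k\leq e^{-N}$. There are only $e^{o(N)}$ prescriptions.
\end{proof}

The level $\rho/10$ is too small for our purposes. The next lemma shows that the dynamics amplifies a small isotropic perturbation to a level that does not depend on $n$. It allows the same perturbation to act again at later times.

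\begin{lemma}\label{amplify}
There are $c_0,c_1\in(0,\frac12)$, depending only on $\sigma$ and $L$, with the following property. Let $\bar F$ be a fixed $5$-regular map, and fix $\cZ$, $\abs{z_0}\leq R/2$ and $\abs\alpha\leq1$. Let $\xi\sim\mathcal N(0,I/N)$ lie in the component of $z_0$. Let $h:X\to[-1,1]$ be $1$-Lipschitz and vanish outside the component that is mapped to that of $z_0$. For a fixed $0\leq t\leq n^2$, put
\[
y_0=z_0+\alpha\xi,\qquad y_s=\bar F(y_{s-1})+h(y_{s-1})\xi,\qquad
S^2=\alpha^2\sigma^{2t}+\sum_{s=1}^th(y_{s-1})^2\sigma^{2(t-s)} .
\]
Outside an event of probability $o(1)$, if $c_1\leq S\leq2c_1$, then $y_t$ is $4c_0$-novel for $\cZ$ and $\abs{y_t-y_s}\geq4c_0$ for all $s<t$.
\end{lemma}

\begin{proof}
Replace $\xi$ by its projection onto the ball of radius $2$, which changes it with probability $o(1)$. Then every $y_s$ lies in $\B$ and is a Lipschitz function of the original Gaussian vector, with a constant independent of $N$. Any scalar function with this property has Gaussian tails about its mean on the scale $N^{-1/2}$. Any vector-valued one has covariance of norm $O(1/N)$.

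Write $\norm\cdot_2$ for the $L^2$ norm of a random vector. Put
\[
\bar y_s=\E y_s,\quad Z_s=y_s-\bar y_s,\quad v_s=\norm{Z_s}_2,\quad
\alpha_0=\alpha,\quad\alpha_s=\E h(y_{s-1}),\quad
S_l^2=\sum_{s=0}^l\alpha_s^2\sigma^{2(l-s)} .
\]
Then $\alpha_s=0$ unless $D\mid s$, and $S_s\leq\sigma^{s-l}S_l$ for $s\leq l$. Since $S-S_t\to0$ in probability, we may assume that $c_1/2\leq S_t\leq3c_1$.

Expand $\bar F(y_{s-1})$ to first order about $\bar y_{s-1}$, and let $Y_s$ be the remainder minus its mean. Since $\abs{Z_{s-1}}$ is concentrated, $\norm{Y_s}_2\leq\frac52Lv_{s-1}^2+o(1)$. With $A_{s,l}=\nabla\bar F(\bar y_{l-1})\cdots\nabla\bar F(\bar y_s)$ and $A_{l,l}=I$, we have in $L^2$
\[
Z_l=\sum_{s=0}^l\alpha_sA_{s,l}\,\xi+\sum_{s=1}^lA_{s,l}Y_s+o(1).
\]
The first sum has norm $S_l+o(1)$. Indeed, regularity along the path of means gives $N^{-1}\tr A_{s,l}^TA_{s,l}=\sigma^{2(l-s)}+o(1)$, and the cross terms are among the traces in $\Delta$.

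For the second sum, regularity shows that only $o(N)$ singular values of $A_{s,l}$ exceed $2\sqrt{l-s+1}\,\sigma^{l-s}$, and that all are bounded independently of $N$. The covariance of $Y_s$ has norm $O(1/N)$, so these exceptional directions contribute $o(1)$. Consequently
\[
\abs{v_l-S_l}\leq5L\sum_{s=1}^l\sqrt{l-s+1}\,\sigma^{l-s}v_{s-1}^2+o(1).
\]
Set
\[
C_0=20L\sum_{j\geq0}\sqrt{j+1}\,\sigma^{-j},\qquad\beta=\frac{1-\sigma^{-1}}4,\qquad c_1=\frac\beta{3C_0},\qquad c_0=\frac{\beta c_1}5 .
\]
If $v_s\leq2S_s+o(1)$ for $s<l$, then $\abs{v_l-S_l}\leq C_0S_l^2+o(1)\leq\beta S_l+o(1)$. By induction this holds for all $l\leq t$. For $s<t$ we deduce
\[
v_t-v_s\geq\big(1-\beta-(1+\beta)/\sigma\big)S_t-o(1)\geq2\beta S_t-o(1)\geq5c_0-o(1).
\]
If $y_s$ and $y_t$ are in the same component, then $\abs{y_t-y_s}$ concentrates at $\norm{y_t-y_s}_2\geq v_t-v_s$. This proves the separation.

Finally, with probability $1-o(1)$ we have $\abs{Z_t}\geq v_t-o(1)\geq5c_0$, and $\abs{\ip{Z_t,z}}\leq N^{-2/5}$ for $z=\bar y_t$ and all $z\in\cZ$ in its component. The vector $e=Z_t/\abs{Z_t}$ shows that $y_t$ is $4c_0$-novel.
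\end{proof}

\paragraph{Observing the map:}
We now treat $F$ as random and reveal it gradually, as in Bolthausen's conditioning method~\cite{Bolthausen}. An \emph{observation} at $z\in\B$ returns all partial derivatives $\partial^\beta F_i(z)$ of orders $0,\dots,r$, each with an independent $\mathcal N(0,N^{-2r})$ error. The points may depend on earlier observations and on independent randomness. For any bounded number of observations, all error tensors have Hilbert--Schmidt norm $O(1/N)$ with probability $1-o(1)$, because $r\geq3$. We then say that the errors are \emph{small}.

By induction on the number of observations, the conditional law of $F$ is Gaussian, with a smooth mean and independent coordinates. Let $H$ be the reproducing kernel Hilbert space of $\kappa_d(\abs{x-y}^2/2)$ on a given component. A continuous linear functional $\phi$ of a coordinate $F_i$ on that component has conditional variance
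\begin{equation}\label{posterior}
\sup_{0\neq h\in H}\frac{\phi(h)^2}{\mathcal Q(h)},\qquad
\mathcal Q(h)=N\norm h_H^2+N^{2r}\sum_{(z,\beta)\text{ observed}}\abs{\partial^\beta h(z)}^2 .
\end{equation}
In particular, the conditional covariance is dominated by the original one. The decompositions below are understood on an enlarged probability space.

\begin{lemma}\label{fresh}
Let $\cY\subset\B$ consist of at most $n^3$ points at mutual distances at least $c_0/2$, and let $y\in\cY$ be $\gamma$-novel for $\cZ$. Suppose that the observations made so far, other than at $y$, are at $\cZ$ and at $\cY\setminus\{y\}$. Then there is a function $h$, vanishing outside the component of $y$, with $C^2$ norm bounded independently of $n,N$ and with $h(y)\geq\gamma^pe^{-\sqrt n}$, such that the following holds conditionally on the observations.

\textup{(a)} If nothing has been observed at $y$, then $F=\bar F+h\xi$, where $\xi\sim\mathcal N(0,I/N)$ is independent of $\bar F$.

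\textup{(b)} If only the value has been observed at $y$, then $F(z)=\bar F(z)+h(z)\,\Gamma(z-y)$, where the matrix $\Gamma$ has independent $\mathcal N(0,1/N)$ entries and is independent of $\bar F$.
\end{lemma}

\begin{proof}
We work in the component of $y$. Choose a compact interval $I\subset(0,\infty)$ with $\mu_d(I)>0$, and put $\psi(z)=\int_Ie^{-s\abs z^2/2}\mu_d(ds)$. This function is bounded below on $\B$. The kernel has the feature map
\[
z\mapsto\big(e^{-s\abs z^2/2}s^{i/2}z^{\otimes i}/\sqrt{i!}\,\big)_{s,i},
\]
so $\norm{\psi(z)\ip{T,z^{\otimes i}}}_H\leq C^{i+1}\sqrt{i!}\,\norm T_{\mathrm{HS}}$ for any tensor $T$. If $P$ is a product of $q$ affine functions whose constant terms and gradients have norm at most $R$, it follows that
\begin{equation}\label{rkhs}
\norm{\psi P}_H\leq(C\sqrt q)^q ,
\end{equation}
with $C$ independent of the dimension.

For distinct $z,z'\in\cY$, the sine of the angle between $(1,z)$ and $(1,z')$ is at least $c_0/(2+2R^2)$. Hence, for some integer $q=O(\log n)$, the matrix
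\[
\Big(\frac{(1+\ip{z,z'})^q}{(1+\abs z^2)^{q/2}(1+\abs{z'}^2)^{q/2}}\Big)_{z,z'\in\cY}
\]
has unit diagonal and absolute off-diagonal row sums at most $\frac12$. Inverting it gives a polynomial $Q(z)=\sum_{z'\in\cY}\alpha_{z'}(1+\ip{z,z'})^q$ with $\sum\abs{\alpha_{z'}}\leq2$, which equals $1$ at $y$ and $0$ on the rest of $\cY$. With $e$ from the definition of novelty, set
\[
h(z)=e^{-\sqrt n/2}\,\psi(z)\ip{e,z}^pQ(z)^{r+1},\qquad h_v(z)=h(z)\ip{v,z-y}\quad(\abs v=1).
\]
The lower bound on $h(y)$ is immediate. The degrees are $O(\log n)$, so~\eqref{rkhs} gives $\norm h_H,\norm{h_v}_H\leq\frac12$ for large $n$. This also bounds the $C^2$ norm of $h$.

All derivatives of $h$ and $h_v$ of order at most $r$ vanish on $\cY\setminus\{y\}$. On $\cZ$ they are $O(N^{-(p-r)/3})=O(N^{-2r-2})$, and $\cZ$ contributes $O(N^{2r+3})$ terms to the sum in~\eqref{posterior}. Also $h_v(y)=0$. Thus $\mathcal Q(h)\leq N$ in case (a), and $\mathcal Q(h_v)\leq N$ for every unit vector $v$ in case (b).

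The conditional variance of $\phi(F_i)$ is therefore at least $\phi(h)^2/N$ in case (a), and at least $\sup_v\phi(h_v)^2/N$ in case (b). These are the variances for the fields $h\xi$ and $h(z)\Gamma(z-y)$. Domination of Gaussian covariances gives the two decompositions.
\end{proof}

We cannot condition on $F$ being regular without losing Gaussianity. Nor can we discard observations after which irregularity is conditionally likely, because our union bound needs probabilities much smaller than $e^{-cN}$. The following alternative resolves this.

\begin{lemma}\label{test}
After any finite number of observations, at least one of the following holds.

\textup{(a)} With conditional probability $1-o(1)$, the map $F$ is $4$-regular.

\textup{(b)} There is a path, determined by the observations, on which one of the inequalities~\eqref{regular} with $\theta=2$ fails with conditional probability $1-o(1)$.
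\end{lemma}

\begin{proof}
Write $F$ as its conditional mean plus a centred field. By Anderson's inequality and Lemma~\ref{bounds}, the centred field satisfies the pointwise bounds in~\eqref{regular} with $\theta=1$, with probability $1-o(1)$. If the mean violates one of these bounds with $\theta=3$ at some point, then (b) holds for that point. Otherwise $F$ satisfies them with $\theta=4$, with probability $1-o(1)$.

Inequality~\eqref{concentration} uses only an upper bound on the covariance, so it holds conditionally. If the conditional mean of $\Delta(z)$ exceeds $3\eps_N$ for some path $z$, we obtain (b). Otherwise the net argument in Proposition~\ref{uniform} gives (a). By continuity, the path in (b) can be chosen from a fixed countable dense set, and hence measurably.
\end{proof}

\paragraph{Proof of Proposition~\ref{extension}:}
Consider the discs whose centres have norm at most $R/4$. The Taylor polynomials of degree $r$ of their maps $\Phi_W$ at zero form a set of diameter $e^{O(n)}$ in a normed space of dimension $O(N^{r+1})$. Take a $\delta^r$-net in this set. By Taylor's theorem we obtain a deterministic family of $\exp(O(N^{r+1}))$ discs such that every such $W$ satisfies
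\begin{equation}\label{net}
\dist(W,\hat W)\leq e^{O(n)}\delta^r
\end{equation}
for some member $\hat W$. A \emph{starting rule} is either a member of this family or the random start. Fix a starting rule.

A \emph{simulation} imitates the chain using observations only. It begins with the disc $\hat W_0$ given by the rule. Given $\hat W_i$ with centre $\hat x_i$, put $\hat y_{in}=\hat x_i$. Observe $F$ there, move to the observed value, and continue until $n$ observations have been made, at $\hat y_{in},\dots,\hat y_{in+n-1}$. The simulation ends at once if an observed value has norm greater than $R/2$. Otherwise block $i$ is \emph{completed}, and we let $\hat g_i$ be the composition of the $n$ observed Taylor polynomials.

The simulation goes on to the next block if $i<m$, the observed derivatives of each order $j$ have norm at most $2L_j$, and $\hat W_i$ is weakly expanding for $\hat g_i$. In that case $\hat g_i$ is admissible, since each polynomial is only used within $e^{O(n)}\rho$ of its base point. We then define $\hat W_{i+1}$ by Lemma~\ref{graph}, with a new independent $\omega_i$. A completed block $i$ is \emph{perfect} if $\hat W_i$ is strongly expanding for $\hat g_i$ and each of its points is at distance at least $2c_0$ from all earlier points of the simulation.

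We perform $M=N^{r+2}$ rounds on the same $F$. In each round, $\cZ$ is the collection of points observed in earlier rounds. It has at most $n^3M\leq N^{r+3}$ elements. If alternative (a) of Lemma~\ref{test} holds, the round is a simulation with new independent randomness. Otherwise it is a \emph{test}, in which we observe $F$ along the path from alternative (b). A round is \emph{anomalous} in the following cases.
\begin{itemize}
\item It is a test, and the observed data satisfy~\eqref{regular} on that path with $\theta=\frac32$.
\item It is a simulation from a fixed disc, block $m$ is completed and is not perfect, the points of blocks $0,\dots,m-1$ are at mutual distances at least $c_0/2$, and one of $\hat x_1,\dots,\hat x_{\ell+1}$ is $(\rho/20)$-novel for $\cZ$.
\item It is a simulation from the random start, and some block $i<m$ is completed and is not perfect.
\end{itemize}
These events are determined by the observations and the auxiliary random choices. Steps 1--3 show that
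\begin{equation}\label{anomaly}
\PP(\text{a round is anomalous}\mid\text{earlier rounds})=o(1).
\end{equation}
For a test this is immediate from Lemma~\ref{test}(b). In a simulation, $F$ is $4$-regular and the errors are small with conditional probability $1-o(1)$. We intersect the events in Steps 1--3 with this event, without conditioning on it.

\medskip\noindent\emph{Step 1: novelty propagates.}
We claim that, outside an event of probability $o(1)$, the following holds for all $t$ and all $j_0\leq j\leq2j_0$.
\begin{quote}
Suppose that $\hat y_0,\dots,\hat y_t$ are at mutual distances at least $c_0/2$, that $\hat y_t$ is $(\rho/20)$-novel for $\cZ$, and that $\hat y_{t+j}$ is defined. Then $\hat y_{t+j}$ is $2c_0$-novel for $\cZ$ and is at distance at least $2c_0$ from all earlier points of the simulation.
\end{quote}
The number of pairs $(t,j)$ does not depend on $N$, so we fix one. Condition on everything up to the moment just before the observation at $y=\hat y_t$. Lemma~\ref{fresh}(a) gives $F=\bar F+h\xi$ with $h(y)\geq e^{-O(n^{5/4})}$. Put
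\[
S_*^2=\sum_{s=0}^{j-1}h(F^s(y))^2\sigma^{2(j-1-s)} .
\]
The term $s=0$ gives $S_*\geq e^n$, since $j\geq n^{3/2}$. Also $S_*$ is bounded independently of $N$. Hence $c_1\leq\zeta S_*\leq2c_1$ for some $\zeta$ in a fixed finite set of powers of $2$, all at most $e^{-n}$.

For each $\zeta$ in this set, write $\xi=\zeta\xi_1+\sqrt{1-\zeta^2}\,\xi_2$ with independent $\xi_1,\xi_2\sim\mathcal N(0,I/N)$. The map $F_1=F-\zeta h\xi_1$ is independent of $\xi_1$. If $F$ is $4$-regular and $\abs{\xi_1}\leq2$, then $F_1$ is $5$-regular. Indeed, the change is small in $C^2$, and it has rank one in each Jacobian, so it alters $\Delta$ by $O(N^{-1/2})$.

Apply Lemma~\ref{amplify} conditionally on $F_1$, with $z_0=F_1(y)$, $\alpha=\zeta h(y)$, the function $\zeta h$, the time $j-1$ and the collection $\cZ\cup\{\hat y_0,\dots,\hat y_t\}$. Its orbit is $y_s=F^{s+1}(y)$, and $S=\zeta S_*$. Take a union bound over $\zeta$. Outside an event of probability $o(1)$, the point $F^j(y)$ is $4c_0$-novel for that collection and is at distance at least $4c_0$ from $F(y),\dots,F^{j-1}(y)$.

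Each step of the simulation differs from a step of $F$ by at most $2\delta+o(1)$. For $s\leq2j_0$ this gives
\begin{equation}\label{drift}
\abs{\hat y_{t+s}-F^s(y)}\leq2j_0(4L)^{2j_0}(2\delta+o(1))\leq c_0/2,
\end{equation}
and the claim follows.

\medskip\noindent\emph{Step 2: novelty gives expansion.}
We claim that, outside an event of probability $o(1)$, the following holds for each completed block $i$.
\begin{quote}
If the points of blocks $0,\dots,i$ are at mutual distances at least $c_0/2$, and $\hat x_i$ is $c_0$-novel for $\cZ$, then $\hat W_i$ is strongly expanding for $\hat g_i$.
\end{quote}
The use of a small random perturbation to put subspaces in general position is familiar from~\cite{LY,Sniady}. Here the perturbation is already contained in $F$.

The points within a block depend only on the observed values. We may therefore postpone the observation of the derivatives at $\hat x_i$ until the end of block $i$. Condition on everything before that postponed observation. Write $A=\nabla\hat g_i(\hat x_i)=A'J$, where $J$ is the observed Jacobian at $\hat x_i$. The product $A'$ of the other $n-1$ observed Jacobians and the plane $E$ of $\hat W_i$ are now fixed. By Lemma~\ref{fresh}(b),
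\[
J=\bar J+\eta\Gamma,\qquad\eta\geq\eta_0:=c_0^pe^{-\sqrt n},
\]
with $\Gamma$ independent of $\bar J$.

Choose $\eps_1>0$, independent of $n$, such that $0<u-\eps_1<u+\eps_1<1$ and
\begin{equation}\label{margin}
\lambda(u+\eps_1)>\tfrac34\lambda_u,\qquad\lambda(u-\eps_1)<\tfrac54\lambda_u,\qquad
\int_{\eps_1}^{u+\eps_1}\lambda(v)\,dv>\Lambda(u)-\eps .
\end{equation}
Let $k_1=\lfloor\eps_1N\rfloor$. Let $\Pi_\pm$ project onto the span of the first $k\pm k_1$ right singular vectors of $A'$. Both $\Pi_+J|_E$ and the transpose of $\Pi_-J|_E$ are $(l+k_1)\times l$ matrices, for some $l$ with $l+k_1\leq N$.

We use the standard net argument for rectangular matrices~\cite{LPRT}. Put $\tau=e^{-n^{2/3}}$. By the bound on the Gaussian density, either matrix sends a fixed unit vector into the ball of radius $2\tau$ with probability at most $e^{N/2}(2\tau/\eta_0)^{l+k_1}$. The unit sphere has a $\tau/(5L)$-net with at most $(15L/\tau)^l$ points. The probability that $\norm J\leq5L$ and one of the two least singular values is below $\tau$ is thus at most
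\[
2e^{N/2}(30L/\eta_0)^N\tau^{k_1}\leq e^{-N}
\]
for large $n$ and $N$.

Suppose that both least singular values are at least $\tau$. We have $\abs{Av}\geq\abs{A'\Pi_+Jv}$, and $\Pi_+JE$ has codimension $k_1$ in the range of $\Pi_+$. Interlacing gives
\[
s_l(A|_E)\geq\tau\,s_{l+k_1}(A'),\qquad1\leq l\leq k .
\]
For a unit vector $v\in\R^N$, choose $v'\in E$ with $\Pi_-Jv'=\Pi_-Jv$ and $\abs{v'}\leq5L/\tau$. Estimating $\abs{A(v-v')}$ gives
\[
\norm{P_{(AE)^\perp}A}\leq5L(1+5L/\tau)\,s_{k-k_1+1}(A').
\]
The matrix $A'$ is within $o(1)$ of a true Jacobian product along a path of length $n-1$. By~\eqref{triangle} and~\eqref{quantile}, $n^{-1}\log s_{\lceil vN\rceil}(A')$ is as close as we wish to $\lambda(v)$ at any finite set of $v\in(0,1)$, once $n$ and then $N$ are large. Moreover $n^{-1}\log\tau\to0$. The three strict inequalities in~\eqref{margin} now give the three conditions~\eqref{expanding} with $\theta=2$. For the last one, bound the sum of the logarithms below by a Riemann sum, using monotonicity.

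\medskip\noindent\emph{Step 3: anomalies are unlikely.}
Work outside the exceptional events of Steps 1 and 2. Suppose that a simulation from a fixed disc is anomalous. Then $\hat y_{t_1}$ is $(\rho/20)$-novel for some $t_1\leq(\ell+1)n$. The conclusion of Step 1 holds at every time $t$ with $t_1+j_0\leq t<(m+1)n$. To see this, apply Step 1 from time $t_1$ if $t\leq t_1+2j_0$, and inductively from time $t-j_0$ otherwise. These starting times are less than $mn$, so the required separation is part of the definition of an anomaly. Since $t_1+j_0\leq mn$, all points of block $m$ are covered. By Step 2 that block is perfect, a contradiction.

For the random start, fix $t\leq2j_0$. With probability $1-o(1)$ the initial centre equals $\zeta\xi_1+\sqrt{1-\zeta^2}\,\xi_2$, where $\zeta=c_1\sigma^{-t}$ and $\xi_1,\xi_2\sim\mathcal N(0,I/N)$ are independent of each other and of $F$. Apply Lemma~\ref{amplify} conditionally on $F$ and $\xi_2$, with $h=0$ and $\alpha=\zeta$, and use~\eqref{drift}. Outside an event of probability $o(1)$, this gives the conclusion of Step 1 at all times $t\leq2j_0$ that are reached. Step 1 extends it inductively to all later times. By Step 2, every completed block is perfect. This proves~\eqref{anomaly}.

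For large $N$, all $M$ rounds are therefore anomalous with probability at most $(\eps_0/4)^M$. By Markov's inequality, the probability that $F$ satisfies
\begin{equation}\label{badF}
\PP(\text{all $M$ rounds are anomalous}\mid F)\geq(\eps_0/2)^M
\end{equation}
is at most $2^{-M}$. There are $\exp(O(N^{r+1}))$ starting rules and $M=N^{r+2}$. So the probability that~\eqref{badF} holds for some rule is at most $2^{-M/2}$.

\medskip\noindent\emph{Step 4: a failure of the proposition forces anomalies.}
It remains to show that a typical $F$ that violates (i) or (ii) satisfies~\eqref{badF} for some rule. Fix such an $F$. It suffices to prove that each round is anomalous with probability at least $\eps_0/2$, given $F$ and the earlier rounds. A test is anomalous whenever the errors are small, because $F$ is $1$-regular. So we need only consider simulations.

If (i) fails for $W_0$, take as the rule a disc $\hat W_0$ satisfying~\eqref{net}. If (ii) fails, take the random start, with $\hat W_0=W_0$. Couple the simulation to the true chain by using the same $\omega_i$, and suppose that the errors are small. The observed values and derivatives then obey the bounds required for the simulation to continue. By Taylor's theorem and the chain rule,
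\[
\norm{g-\hat g_i}_{C^1(B(\hat x_i,4\delta))}\leq e^{O(n)}\delta^r+o(1).
\]
We have $m+1\leq5n/\lambda_u$. As long as both processes continue, Lemma~\ref{graph}(b) and the choice of $r$ give inductively
\[
\dist(W_i,\hat W_i)\leq e^{5C_*n^2/\lambda_u+O(n)}\delta^r+o(1)\leq\delta^{5/2},\qquad i\leq m .
\]
Corresponding points of the two processes therefore differ by at most $\delta$. The same holds for the singular values and norms that appear in~\eqref{expanding}. Hence, if the true block $i<m$ is good, then $\hat W_i$ is weakly expanding and the simulation continues. Conversely, if the simulated block is perfect, then the true block is good.

Suppose that (i) fails. By Lemma~\ref{novel}, the following event has probability at least $\eps_0-o(1)$: the errors are small, the true blocks $0,\dots,m-1$ are good, block $m$ is not good, and one of $x_1,\dots,x_{\ell+1}$ is $(\rho/10)$-novel for $\cZ$. On this event the comparison above shows that the simulation is anomalous.

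Suppose that (ii) fails. With probability at least $\frac12-o(1)$, the errors are small and the true chain has a first block $i<m$ that is not good. The simulated block $i$ is then completed and is not perfect, so the round is anomalous.

In both cases~\eqref{badF} holds. Since $F$ is typical with probability at least $1-e^{-cN}$, this proves Proposition~\ref{extension} and completes the proof of Theorem~\ref{theorem}.\qed

\end{document}
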